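\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\Dmin}{\Delta_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Regret Analysis of Approximate ESCB\\ for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study combinatorial semi-bandits with $d$ independent items and decisions of size at most $m$. Cuvelier, Combes and Gourdin proved that AESCB, an approximate form of the algorithm ESCB, has regret $\cO\big(d(\ln m)^2(\ln T)/\Dmin\big)$. We give a short proof of their finite-time theorem, constants included. The subadditivity of $u\mapsto\sqrt{\gamma^2+u}-\gamma$ splits the exploration bonus into one charge per item, and this replaces the nested events or case distinctions of earlier proofs. Optimism follows from Hoeffding's lemma and a union bound, so that no multivariate concentration inequality has to be imported. The proof also gives the known improvement of $(\ln m)^2$ to $\ln m$, with an additive term of order $dm$.
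\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly picks a subset of $d$ items from a known family $\cX$, observes the random reward of each item picked, and earns their sum. When rewards are independent across items, the algorithm ESCB~\cite{combes2015} has low regret, but it solves a hard maximization problem in each round. Cuvelier, Combes and Gourdin~\cite{ccg} showed that an approximate maximizer suffices. Their main theorem \cite[Theorem 4.4]{ccg} bounds the regret of the resulting algorithm, AESCB, and is the statistical guarantee behind all of their polynomial-time algorithms.

\paragraph{Contribution.}
We give an elementary proof of this theorem, in a stronger form. The only results quoted in the proof are Hoeffding's lemma and Hoeffding's inequality.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:escb} defines the algorithms, states the regret bound and explains the idea. Section~\ref{sec:poly} recalls how AESCB is implemented, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

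\section{Combinatorial Semi-Bandits}\label{sec:model}

\subsection{Model}

The set of decisions is $\cX\subset\{0,1\}^d$, and $m=\max_{x\in\cX}\indic^\top x$. We write $i\in x$ when $x_i=1$. The reward vectors $Z(1),Z(2),\ldots\in[0,1]^d$ are i.i.d., with independent entries and unknown mean $\theta$. At time $t$ the learner chooses $x(t)\in\cX$, using past observations and possibly independent randomization, and then observes $Z_i(t)$ for all $i\in x(t)$.

Fix any $x^\star\in\arg\max_{x\in\cX}\theta^\top x$. The gap of $x$ is $\Delta_x=\theta^\top(x^\star-x)\in[0,m]$, and the regret is
\[
R(T)=\sum_{t=1}^T\EE(\Delta_{x(t)}).
\]
We assume that some gap is positive, since otherwise $R(T)=0$, and we call $\Dmin$ the smallest positive gap. Throughout, $z_+=\max(z,0)$.

\subsection{Hoeffding's Bounds}

Let $X$ take values in $[0,1]$ and have mean $\mu$, and let $\bar X_n$ be the average of $n$ independent copies of $X$. Then, for $u\in\RR$ and $z>0$, we have~\cite{hoeffding}:
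\begin{equation}\label{eq:hoeffding}
\EE\big(e^{4u(\mu-X)-2u^2}\big)\le 1
\qquad\text{and}\qquad
\PP(\bar X_n-\mu>z)\le e^{-2nz^2}.
\end{equation}

\section{Related Work and Contribution}\label{sec:related}

An analysis of ESCB has two substantial steps. One must add up the exploration bonuses of the selected decisions, and one must show that the index of $x^\star$ is rarely below its mean reward, which is called optimism.

The difficulty in the first step is that the bonus is the square root of a sum over items. Building on~\cite{kveton}, Combes et al.~\cite{combes2015} obtained regret $\cO(d\sqrt m(\ln T)/\Dmin)$. Degenne and Perchet~\cite{degenne} reduced $\sqrt m$ to $(\ln m)^2$ with a family of events, built from two auxiliary sequences, which record how many selected items are undersampled at each scale. The proof in~\cite{ccg} follows that route and then sums over the ordered values of the gaps.

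The closest work to ours, and the simplest earlier treatment of this step that we know, is that of S.~Wang and Chen~\cite{wangchen} and of Liu et al.~\cite{liu}. They obtain the factor $\ln m$ for other algorithms and point out that their counting applies to ESCB and, in~\cite{liu}, to AESCB. They use the \emph{reverse amortization} of Q.~Wang and Chen~\cite{wang2017}, in which a small allowance is subtracted from the contribution of each item. They then define a piecewise regret allocation function with two thresholds, and check by cases on the sample counts that the allocated amounts cover the gap.

For the second step, \cite{ccg} quotes \cite[Theorem 3]{combes2015}. That result rests on the inequality of Magureanu, Combes and Proutiere~\cite{magureanu} for sums of Kullback--Leibler divergences, whose proof combines a peeling of all the sample counts with multivariate stochastic ordering. Kaufmann and Koolen~\cite{kaufmann} obtain time-uniform inequalities of this type from products of mixture martingales, in the tradition of Robbins~\cite{robbins}.

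\paragraph{Our Main Contribution.}
We reduce the first step to one use of subadditivity and one integral. The inequality we use holds for all values of the sample counts and does not involve the gap of the selected decision, so there are no cases to check. We also prove the second step directly, by rounding the parameter of an exponential supermartingale to a finite grid. Table~\ref{tab:proofs} summarizes the comparison.

Several ingredients are borrowed. The subtraction of an allowance comes from~\cite{wang2017}. The rate $\ln m$, and charges that decay first like $n^{-1/2}$ and then like $n^{-1}$, are due to~\cite{wangchen,liu}. The grid argument is a finite form of the method of mixtures~\cite{robbins,kaufmann}, and the Cauchy--Schwarz step within it appears in~\cite{combes2015}. Rounds with a small gap are handled as in~\cite{ccg}.

\begin{table}[t]
\caption{Analyses of ESCB and AESCB. The last column multiplies $d(\ln T)/\Dmin$.}
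\label{tab:proofs}
\begin{center}
\small
\begin{tabular}{lllc}
\toprule
Analysis & Summing the bonuses & Optimism & Factor\\
\midrule
\cite{ccg}, after \cite{degenne} & nested events, ordered gaps & imported from \cite{combes2015,magureanu} & $(\ln m)^2$\\
\cite{ccg} with the counting of \cite{wangchen,liu} & piecewise allocation, by cases & imported from \cite{combes2015,magureanu} & $\ln m$\\
This paper & subadditivity & union bound on a grid & $\ln m$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Exact and Approximate ESCB Algorithms}\label{sec:escb}

Let $n_i(t)=\sum_{s<t}x_i(s)$ be the number of samples of item $i$ before time $t$, and let $\hat\theta_i(t)$ be their average, or $0$ if there are none. Set
\[
\sigma_i^2(t)=\frac{f(t)}{2n_i(t)},\qquad f(t)=\ln t+4m\ln\ln t\quad(t\ge3),
\]
with $\sigma_i^2(t)=+\infty$ if $n_i(t)=0$, and $0\cdot\infty=0$. The formula for $f$ is undefined at $t=1$ and negative at $t=2$, so we let $f(1)$ and $f(2)$ be arbitrary nonnegative numbers.

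\subsection{ESCB and AESCB}

\begin{definition}[AESCB~\cite{ccg}]
Let $\varepsilon_t\in(0,1]$ be approximation ratios and $\delta_t\ge0$ additive tolerances. An AESCB policy is any policy whose decisions satisfy, for all $t\ge1$,
\begin{equation}\label{eq:aescb}
\max_{x\in\cX}\Big\{\hat\theta(t)^\top x+\sqrt{\sigma^2(t)^\top x}\Big\}
\le\delta_t+\hat\theta(t)^\top x(t)+\frac1{\varepsilon_t}\sqrt{\sigma^2(t)^\top x(t)}.
\end{equation}
\end{definition}

The expression in braces is the index of $x$. ESCB is the case $(\varepsilon_t,\delta_t)=(1,0)$.

\subsection{Regret Analysis of AESCB}

We abbreviate
\[
\bar\varepsilon_T=\min_{t\le T}\varepsilon_t,\qquad D_T=4\sum_{t=1}^T\delta_t\,\indic(\Dmin\le4\delta_t).
\]

\begin{theorem}[Regret of AESCB]\label{th:main}
For every AESCB policy and all $T\ge1$,
\[
R(T)\le(d+416)\,m+\frac{(16+4\ln m)\,d\,f(T)}{\bar\varepsilon_T^{\,2}\,\Dmin}+D_T.
\]
\end{theorem}

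The main theorem of~\cite{ccg} follows by comparing terms.

\begin{corollary}[Theorem 4.4 of \cite{ccg}]\label{cor:ccg}
Let $j=\max(1,\lceil(\ln m)/1.61\rceil)$ and $C_4(m)=416m$. For all $T\ge1$,
\[
R(T)\le C_4(m)+\frac{2dm^3}{\Dmin^2}+\frac{24\,d\,f(T)}{\bar\varepsilon_T^{\,2}\,\Dmin}\,j^2+D_T.
\]
If $\varepsilon_t$ is constant and $\delta_t\to0$, then $R(T)=\cO(d\,j^2(\ln T)/\Dmin)$ as $T\to\infty$. If $\delta_t<\Dmin/4$ for all $t$, the term $D_T$ may be omitted.
\end{corollary}

\noindent{\bf Proof.}
Since $\Dmin\le m$, we have $dm\le dm^3/\Dmin^2$. Also $16+4\ln m\le16+6.44j\le24j^2$. If $\delta_t\to0$, only finitely many times $t$ contribute to $D_T$, while $f(T)\sim\ln T$. If $\delta_t<\Dmin/4$ for all $t$, none do. \hfill$\Box$

\medskip
The maximum in the definition of $j$ matters only for $m=1$, where it expresses the convention $\lceil0\rceil=1$ of~\cite{degenne}. The statement in~\cite{ccg} has to be read in this way, as it would otherwise give bounded regret for classical bandits, contrary to~\cite{lai}.

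\subsection{Theorem~\ref{th:main}: Sketch of Proof}

Suppose that the gap in each round is bounded by a sum of nonnegative charges $c_i(n_i(t))$ over the selected items. A pair $(i,n)$ is charged at most once, so the total is at most $\sum_i\sum_nc_i(n)$. We therefore need to split the bonus into charges that are summable in $n$.

The bound $\sqrt{\sum_iu_i}\le\sum_i\sqrt{u_i}$ splits it, but can lose a factor $\sqrt m$. We use instead
\[
\sqrt{\gamma^2+\sum\nolimits_iu_i}\le\gamma+\sum\nolimits_i\Big(\sqrt{\gamma^2+u_i}-\gamma\Big),\qquad\gamma=\frac{\Dmin}4.
\]
The extra $\gamma$ on the right is absorbed by the gap. The extra $\gamma^2$ on the left gives each item an allowance of $\gamma^2/m$, so that a well-sampled item is not charged at all. Each charge is at most $\min(\sqrt{u_i},u_i/(2\gamma))$, and summing it over $n$ produces the factor $\ln m$. Appendix~\ref{app:main} gives the complete proof.

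\section{AESCB in Polynomial Time}\label{sec:poly}

For completeness we recall the reduction by which \cite{ccg} meets condition~\eqref{eq:aescb}. We claim no novelty for it, and Theorem~\ref{th:main} does not depend on it.

A decision containing an unsampled item always satisfies~\eqref{eq:aescb}. After discarding the items that belong to no decision, we may thus assume that every item has been sampled. Let $\delta_t>0$ and put
\[
\xi=\lceil m/\delta_t\rceil,\qquad a_i=\lceil\xi\hat\theta_i(t)\rceil,\qquad b_i=\xi^2\sigma_i^2(t).
\]
For each $s\in\{0,\dots,m\xi\}$ for which the constraint $a^\top x\ge s$ is feasible, compute $\bar x^s\in\cX$ such that
\[
a^\top\bar x^s\ge s\qquad\text{and}\qquad b^\top\bar x^s\ge\varepsilon_t\max\{b^\top x:x\in\cX,\ a^\top x\ge s\}.
\]

\begin{theorem}[Implementation of AESCB~\cite{ccg}]\label{th:impl}
If $s^\star$ maximizes $s+\varepsilon_t^{-1}\sqrt{b^\top\bar x^s}$, then $x(t)=\bar x^{s^\star}$ satisfies~\eqref{eq:aescb}.
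\end{theorem}

A round therefore takes time polynomial in $d$ and $1/\delta_t$ whenever this budgeted problem can be solved, up to a constant ratio, in time polynomial in $d$ and $\xi$. See \cite[Section 5]{ccg} for algorithms for particular sets $\cX$.

\section{Conclusion}\label{sec:conclusion}

The regret guarantee of AESCB, and with it that of ESCB, follows from the subadditivity of a shifted square root and from Hoeffding's bounds. Our argument leaves two questions unanswered. $(i)$ Is the factor $\ln m$ necessary for ESCB itself? $(ii)$ Our charges are linear in the decision but depend on $\Dmin$. Can they be turned into an index policy that has the same regret and uses only linear maximization, when $\Dmin$ is unknown?

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Since $R(T)\le mT$, we may assume that $T\ge405$. Let every item be observed at all times after $T$, which does not change $R(T)$. Whether $Z_i(t)$ is observed is settled before $Z(t)$ is drawn, so the successive samples of item $i$ form an infinite i.i.d.\ sequence with mean $\theta_i$. Let $\bar\theta_{i,n}$ be the average of the first $n$ of them. Define
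\[
\gamma=\frac{\Dmin}4,\qquad K=\frac{f(T)}{2\bar\varepsilon_T^{\,2}},\qquad g(u)=\sqrt{\gamma^2+u}-\gamma,
\]
the nonnegative charges
\[
h(n)=g\Big(\Big(\frac Kn-\frac{\gamma^2}m\Big)_+\Big),\qquad
w_i(n)=\Big(\bar\theta_{i,n}-\theta_i-\frac\gamma m\Big)_+,
\]
and the event that optimism fails:
\[
G_t=\Big\{\theta^\top x^\star>\hat\theta(t)^\top x^\star+\sqrt{\sigma^2(t)^\top x^\star}\Big\}.
\]

\paragraph{Generic regret bound.}
A decision has at most $m$ items. Hence, for $x\in\cX$, real numbers $v_i$ and $c\ge0$,
\begin{equation}\label{eq:allowance}
\sum_{i\in x}v_i\le c+\sum_{i\in x}(v_i-c/m)_+.
\end{equation}
The function $g$ is concave on $[0,\infty)$ with $g(0)=0$, so it is subadditive. Using~\eqref{eq:allowance} with $c=\gamma^2$, we get, for any positive integers $n_i$,
\begin{equation}\label{eq:split}
\sqrt{\sum_{i\in x}\frac K{n_i}}
\le\gamma+g\Big(\sum_{i\in x}\Big(\frac K{n_i}-\frac{\gamma^2}m\Big)_+\Big)
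\le\gamma+\sum_{i\in x}h(n_i).
\end{equation}

Set aside the first $404$ rounds, the rounds in which $G_t$ occurs, and the at most $d$ rounds in which $x(t)$ contains an unsampled item. Each of these costs at most $m$. Also set aside the rounds with $\Delta_{x(t)}\le4\delta_t$. They cost at most $D_T$ in total, because a nonzero gap is at least $\Dmin$.

In any remaining round $t\le T$, the index of $x^\star$ is at least $\theta^\top x^\star$, and $f(t)\le f(T)$. We apply~\eqref{eq:aescb}, and then \eqref{eq:split} and~\eqref{eq:allowance} with $c=\gamma$:
\begin{align*}
\Delta_{x(t)}
&\le\delta_t+\sqrt{\sum_{i\in x(t)}\frac K{n_i(t)}}+\sum_{i\in x(t)}\big(\hat\theta_i(t)-\theta_i\big)\\
&\le\delta_t+2\gamma+\sum_{i\in x(t)}\big[h(n_i(t))+w_i(n_i(t))\big].
\end{align*}
In such a round $\Delta_{x(t)}>4\delta_t\ge0$, so that $\Delta_{x(t)}\ge4\gamma$ and $\delta_t+2\gamma\le\frac34\Delta_{x(t)}$. Thus $\Delta_{x(t)}$ is at most four times the last sum. Since $n_i$ increases whenever $i$ is selected, each pair $(i,n)$ appears in at most one round. Therefore
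\begin{equation}\label{eq:generic}
R(T)\le4d\sum_{n\ge1}h(n)+4\sum_{i=1}^d\sum_{n\ge1}\EE(w_i(n))+m\sum_{t=405}^T\PP(G_t)+(d+404)m+D_T.
\end{equation}

\paragraph{First term: exploration bonus.}
As a function on $(0,\infty)$, $h$ is non-increasing and vanishes beyond $mK/\gamma^2$. Also $g(u)\le\min(\sqrt u,u/(2\gamma))$. We compare the sum with an integral and substitute $n=Ks/\gamma^2$:
\begin{equation}\label{eq:first}
\sum_{n\ge1}h(n)\le\frac K\gamma\int_0^m\min\Big(\frac1{\sqrt s},\frac1{2s}\Big)\,ds=\frac K\gamma\Big(1+\frac{\ln(4m)}2\Big).
\end{equation}

\paragraph{Second term: overestimated items.}
We integrate the tail bound in~\eqref{eq:hoeffding} and use $\sum_{n\ge1}e^{-na}=1/(e^a-1)\le1/a$ for $a>0$:
\begin{equation}\label{eq:second}
\sum_{n\ge1}\EE(w_i(n))\le\int_{\gamma/m}^\infty\sum_{n\ge1}e^{-2nz^2}\,dz\le\int_{\gamma/m}^\infty\frac{dz}{2z^2}=\frac m{2\gamma}.
\end{equation}

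\paragraph{Third term: failure of optimism.}
Fix $405\le t\le T$, so that $\ell=\ln t\ge6$. Write $n_i=n_i(t)$ and $y_i=\theta_i-\hat\theta_i(t)$, and let $i$ range over the items of $x^\star$. For a deterministic vector $u=(u_i)$, define
\[
M(u)=\exp\Big(\sum_in_i(4u_iy_i-2u_i^2)\Big)=\prod_{s<t}\prod_i\exp\Big(x_i(s)\big[4u_i(\theta_i-Z_i(s))-2u_i^2\big]\Big).
\]
Given $x(s)$ and the past, the factor of time $s$ has mean at most $1$, by~\eqref{eq:hoeffding} and independence across items. Hence $\EE(M(u))\le1$.

Let $q=1-1/\ell$ and $U=\{0\}\cup\{q^{k/2}:k=0,\dots,\lfloor\ell^2\rfloor\}$. Round $(y_i)_+\in[0,1]$ down to the nearest point $\hat u_i$ of $U$. Then
\begin{equation}\label{eq:round}
\hat u_iy_i\ge\hat u_i^2\ge q\,(y_i)_+^2-1/t.
\end{equation}
Indeed, if $\hat u_i>0$ then $\sqrt q\,y_i\le\hat u_i\le y_i$, and if $\hat u_i=0$ then $q(y_i)_+^2\le q^{\ell^2}\le e^{-\ell}=1/t$.

On $G_t$, every $n_i$ is positive, and the Cauchy--Schwarz inequality gives
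\[
f(t)\sum_i\frac1{2n_i}<\Big(\sum_i(y_i)_+\Big)^2\le\Big(\sum_i2n_i(y_i)_+^2\Big)\sum_i\frac1{2n_i}.
\]
So $\sum_i2n_i(y_i)_+^2>f(t)$. By~\eqref{eq:round} and $n_i\le t$, it follows that
\[
\ln M(\hat u)\ge\sum_i2n_i\hat u_i^2\ge qf(t)-2m.
\]
Markov's inequality and a union bound over the at most $(\ell^2+2)^m$ vectors with entries in $U$ now yield
\[
\PP(G_t)\le(\ell^2+2)^me^{2m-qf(t)}
=\frac et\left(\frac{e^2(1+2/\ell^2)\,\ell^{4/\ell}}{\ell^2}\right)^m
\le\frac et\Big(\frac{26}{\ell^2}\Big)^m\le\frac{72}{t(\ln t)^2}.
\]
Here we used that $e^2(1+2/\ell^2)\ell^{4/\ell}$ decreases for $\ell\ge6$ and is less than $26$ at $\ell=6$, and then that $26/\ell^2<1$. Comparing with an integral,
\begin{equation}\label{eq:third}
\sum_{t=405}^T\PP(G_t)\le\frac{72}{\ln404}\le12.
\end{equation}

\paragraph{Complete regret bound.}
Substituting \eqref{eq:first}, \eqref{eq:second} and~\eqref{eq:third} into~\eqref{eq:generic} gives
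\[
R(T)\le\frac d{\Dmin}\left(\big(8+4\ln(4m)\big)\frac{f(T)}{\bar\varepsilon_T^{\,2}}+8m\right)+(d+416)m+D_T.
\]
Finally, $8+4\ln4<14$, and $8m\le2f(T)/\bar\varepsilon_T^{\,2}$ because $\ln\ln T\ge1$ and $\bar\varepsilon_T\le1$. This proves the theorem. \hfill$\Box$

\section{Proof of Theorem~\ref{th:impl}}

The argument is that of~\cite{ccg}. Let $x\in\cX$ and $s=a^\top x\in\{0,\dots,m\xi\}$. Since $\varepsilon_t\le1$,
\[
\xi\Big(\hat\theta(t)^\top x+\sqrt{\sigma^2(t)^\top x}\Big)
\le s+\sqrt{b^\top x}
\le s+\frac1{\varepsilon_t}\sqrt{b^\top\bar x^s}
\le s^\star+\frac\xi{\varepsilon_t}\sqrt{\sigma^2(t)^\top x(t)}.
\]
Moreover $s^\star\le a^\top x(t)\le\xi\hat\theta(t)^\top x(t)+m\le\xi\big(\hat\theta(t)^\top x(t)+\delta_t\big)$. Dividing by $\xi$ gives~\eqref{eq:aescb}. \hfill$\Box$

\end{document}
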